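# On the efficiency of random scan marginalized samplers with auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Marginal samplers for nonparametric mixture models avoid intractable predictive rules by means of auxiliary variables, which are refreshed once per sweep. We bound the resulting loss of efficiency. The samplers considered use a random scan and draw the auxiliary variables exactly from their conditional law. The benchmark is the Gibbs sampler in which everything except the partition is integrated out.

For the normalized generalized Gamma process, and for the two-parameter Poisson–Dirichlet process with $\theta>0$, the integrated autocorrelation time of any function of the partition is at most four times that of the benchmark, plus one sweep. This holds for all fixed parameter values, all kernels and all datasets of size $n\ge4$. For the latter process with $\theta\ge3\sigma$, the worst-case ratio of the two times is exactly two. For every prior in the class $\mathcal Q$ of Favaro, Lomeli and Teh, we determine the worst-case ratio within a factor of 11 from the prior alone. The ratio is bounded in $n$ for every normalized random measure whose Lévy density is log-concave on the logarithmic scale, decreases at least as fast as a stable one, and has a sixth moment.

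Algorithm 8 with Reuse loses at most a further constant factor for exponential family kernels with bounded sufficient statistics and a base density bounded above and below on a compact convex set of natural parameters. When the Poisson–Dirichlet parameter $\sigma$ is also updated, under a uniform prior on a compact interval, the worst-case loss is at least of order $\log^2 n$, and a reparameterization makes it bounded.

**Keywords** Bayesian nonparametrics · Collapsed Gibbs sampler · Effective sample size · Mixture model · Normalized random measure · Spectral gap

## 1 Introduction

Since Lo (1984), much of Bayesian nonparametric density estimation and clustering has been based on the hierarchy

$$Y_i\mid X_i\overset{\rm ind}{\sim} g(\cdot\mid X_i),\qquad X_i\mid P\overset{\rm iid}{\sim}P,\qquad i=1,\dots,n,\tag{1}$$

where $g$ is a kernel density and $P$ is a discrete random probability measure whose atoms are drawn from a nonatomic distribution $\alpha_0$. Ties among the $X_i$'s define a partition $\Pi$ of $[n]=\{1,\dots,n\}$. The simplest marginal sampler integrates out everything else and reallocates one observation at a time. See MacEachern (1994) and Algorithm 3 in Neal (2000). We call it the ideal sampler. It requires a conjugate kernel and an explicit predictive rule, as for the Dirichlet process (DP) or the two-parameter Poisson–Dirichlet (PD) process.

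Outside this setting one adds variables to the state. Escobar and West (1995) keep the total mass of the DP. Algorithm 8 of Neal (2000) keeps the cluster parameters. For normalized random measures (NRMs), Favaro and Teh (2013) keep the latent variable of James et al. (2009), and they also recycle the parameters of empty clusters, which gives Algorithm 8 with Reuse. Favaro et al. (2015) extended this sampler to the class $\mathcal Q$ of mixtures of normalized generalized Gamma (GG) processes, a class also studied by James (2010). Lomeli et al. (2017) treated general $\sigma$-stable Poisson–Kingman models.

Favaro et al. (2015) measured what the additional variables cost by running their sampler on the PD process, where the auxiliary variables can be removed. With fixed hyperparameters they saw no appreciable loss of effective sample size, and with random hyperparameters they saw a clear one. The experiment used one dataset of 82 points. It is not evident that the first finding should persist for large $n$. An auxiliary variable stays frozen during about $n$ reallocations, and the partition determines it more and more precisely as $n$ grows.

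The classical theory gives an inequality in the other direction: collapsing does not slow down a Gibbs sampler (Liu 1994; Liu et al. 1994). Mak and Hobert (2026) show that collapsed samplers inherit a spectral gap from the full one. Qin et al. (2025) compare exact and approximate updates on a fixed state space. For mixtures, Ascolani and Zanella (2025) compare a marginal sampler with a non-reversible version of it, and Franzolini and Gaffi (2026) bound the cost of an iteration of the slice sampler. We are not aware of published bounds on the loss caused by the variables above that are uniform in the sample size and in the data.

In this paper we prove a converse to the collapsing theorem, in which the loss is controlled by the covariance matrix of a family of leave-one-out weights. It shows that the normalized GG process, the PD process and a large family of NRMs lose only a constant factor, whatever the kernel and the data. For these priors, therefore, the lack of an explicit predictive rule does not change the order of the relaxation time. The method also gives the order of the worst-case loss for every prior in $\mathcal Q$, and it applies to the nonconjugate sampler. All the results are comparisons between random scan samplers. We do not treat the systematic scan, and we do not bound the mixing time of the ideal sampler itself.

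Section 2 defines the samplers. Section 3 contains the comparison theorem and its consequences for the class $\mathcal Q$ and for NRMs. Section 4 deals with Algorithm 8 with Reuse and with the updating of $\sigma$. Proofs are in the Appendix.

## 2 Preliminaries

Throughout, $n\ge2$ and the data are fixed. Expectations refer to the posterior distribution. We write $K=|\Pi|$ for the number of blocks, and $\Pi_{-i}$ for the restriction of $\Pi$ to $[n]\setminus\{i\}$. For probability measures $\nu\ll q$ we put $\chi^2(\nu\mid q)=\int(d\nu/dq)^2dq-1$.

### 2.1 Auxiliary variables

Let $p(\pi)>0$ be the exchangeable partition probability function of $P$. Under (1),

$$\Pr[\Pi=\pi]\propto p(\pi)\prod_{c\in\pi}m(c),\qquad m(c)=\int\prod_{i\in c}g(Y_i\mid x)\,\alpha_0(dx),\tag{2}$$

and we assume $0<m(c)<\infty$. An auxiliary variable is a random element $A$ whose law $q_\pi$ given $\Pi=\pi$ does not involve the data. If this law depends only on $k=|\pi|$, we write it $q_k$.

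**Example 1** A prior in the class $\mathcal Q$ is specified by $\sigma\in(0,1)$ and a distribution $F$ on $[0,\infty)$. By Proposition 8 in Favaro et al. (2015), its auxiliary variable $A=(\mathcal T,U)$ has law

$$q_k(d\tau,du)\propto u^{n-1}(u+\tau)^{\sigma k-n}e^{\tau^\sigma-(u+\tau)^\sigma}du\,F(d\tau).\tag{3}$$

We put $V=U+\mathcal T$ and $\zeta=V^\sigma$. The normalized GG process corresponds to $F=\delta_\tau$. The PD process with $\theta>0$ corresponds to $F(d\tau)\propto\tau^{\theta-1}e^{-\tau^\sigma}d\tau$. In that case $\zeta$ is ${\rm Gamma}(\theta/\sigma+k,1)$ under $q_k$.

**Example 2** Let $P$ be an NRM with Lévy density $\rho$ and Laplace exponent $\psi(u)=\int(1-e^{-us})\rho(s)ds$. By James et al. (2009), $p(\pi)$ is the integral over $u>0$ of

$$\frac{u^{n-1}}{\Gamma(n)}e^{-\psi(u)}\prod_{c\in\pi}\int_0^\infty s^{|c|}e^{-us}\rho(s)\,ds.\tag{4}$$

The auxiliary variable $A=U$ has density proportional to (4), which in general depends on all the block sizes.

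### 2.2 Random scan samplers

A sampler consists of a state $S$ and finitely many random elements $Z_i$, each jointly distributed with $S$. Update $i$ draws $Z_i$ given the current state, and then draws a new state given $Z_i$. We run each update at the times of an independent Poisson process of rate one, so that one unit of time is one sweep. The resulting process is reversible, with Dirichlet form

$$\mathcal E(f)=\sum_i\mathbb E\,{\rm Var}(f(S)\mid Z_i).$$

The integrated autocorrelation time of a nonconstant $\xi\in L^2$ is

$$I(\xi)=\int_0^\infty{\rm Corr}(\xi(S_0),\xi(S_s))\,ds=\sup_f\frac{{\rm Cov}(\xi,f)^2}{{\rm Var}(\xi)\,\mathcal E(f)},\tag{5}$$

where the second equality follows from the spectral theorem. The effective sample size per sweep is $1/(2I(\xi))$, and the relaxation time is $R=\sup_\xi I(\xi)$. The same quantities govern the discrete time chain that picks one of $N$ updates uniformly at each step. Its spectral gap is $1/(NR)$ and its asymptotic variance is $(2NI(\xi)-1){\rm Var}(\xi)$.

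The *ideal sampler* has $S=\Pi$ and $Z_i=\Pi_{-i}$ for $i\in[n]$. The *auxiliary sampler* has $S=(\Pi,A)$ and $Z_i=(\Pi_{-i},A)$, together with one further update that draws $A$ given $\Pi$. In the class $\mathcal Q$ it uses the allocation weights $|c|-\sigma$ and $\sigma\zeta$. We attach the subscripts $0$ and $1$ to these two samplers, and define the worst-case loss

$$L_n=\sup\frac{I_1(\xi)}{I_0(\xi)}.$$

The supremum runs over all kernels, base distributions, datasets of size $n$ and nonconstant functions $\xi$ of $\Pi$.

## 3 The loss due to auxiliary variables

We start with a general result. It is a comparison of Dirichlet forms, in the tradition of Diaconis and Saloff-Coste (1993). The weights that enter it generalize the case deletion weights of Bayesian cross-validation. See, e.g., Peruggia (1997).

**Definition 3** Consider a sampler $(S,(Z_i))$ in which each $Z_i$ is a function of $S$. An *extension* of it has state $(S,A)$, updates $Z_i'$ such that $Z_i$ is a function of $Z_i'$, and one further update that draws $A$ given $S$. Functions $w_i(S,A)\ge0$ are *leave-one-out weights* if $\mathbb E[w_i\mid S]=1$ and, for every bounded $\varphi$,

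$$\mathbb E[w_i\,\varphi(Z_i')\mid S]\ \text{ is a function of }Z_i.$$

We denote by $\Gamma(S)$ the covariance matrix of $(w_i)$ given $S$.

The auxiliary sampler is an extension of the ideal one. If $\nu_{\Pi_{-i}}\ll q_\Pi$ is any law that depends only on $\Pi_{-i}$, then

$$w_i=\frac{d\nu_{\Pi_{-i}}}{dq_\Pi}(A)\tag{6}$$

are leave-one-out weights for it.

**Theorem 4** *Let primes refer to an extension. Then $I(\xi)\le I'(\xi)$ for every function $\xi$ of $S$, and $R\le R'$. Suppose that, for some leave-one-out weights, the matrix*

$$\Sigma(S)={\rm Id}+{\rm diag}\,\Gamma(S)+\Gamma(S)$$

*has largest eigenvalue at most $\Lambda$ almost surely. Then*

$$I'(\xi)\le\Lambda I(\xi),\qquad R'\le\Lambda R+1.$$

The matrix $\Gamma$ of the weights (6) does not involve the data, and this is the source of the uniformity in what follows.

In practice the exact draw of $A$ may be replaced by a reversible step, such as a slice sampling step. If that step has spectral gap at least $\gamma\in(0,1]$ for every value of $S$, the Dirichlet form is at least $\gamma\mathcal E'$. The upper bounds are then multiplied by $1/\gamma$. We do not estimate $\gamma$ for particular implementations.

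### 3.1 The class $\mathcal Q$

Suppose that the law of $A$ depends only on $K$. This covers the class $\mathcal Q$, the DP with a random total mass, and the auxiliary variables of Lomeli et al. (2017). Identifying the $q_k$'s with their densities with respect to a common measure, we define

$$\Delta_{n,k}=\left(\int\frac{q_k\,q_{k+1}}{k\,q_k+(n-k)\,q_{k+1}}\right)^{-1}-n,\qquad\Delta_n=\max_{1\le k<n}\Delta_{n,k}.$$

This functional of the prior determines the worst-case loss within a factor of 11.

**Theorem 5** *If the law of $A$ given $\Pi$ depends only on $K$, then*

$$\max\{1,\Delta_n/2\}\le L_n\le1+5\Delta_n.$$

**Example 6** For each $n$ and $\sigma$, the loss is unbounded over the class $\mathcal Q$. Under the normalized GG process with parameter $\tau$ one has $\zeta\ge\tau^\sigma$. Hence, as $\tau\to\infty$, the prior probability of $\{K=n\}$ tends to one, and the prior probability $\delta(\tau)$ of $\{K=n-1\}$ tends to zero. Let $F$ have two atoms, at $\tau$ and at $1$, with odds $\delta(\tau)^{-1/2}$. The probability of $\{\mathcal T=\tau\}$ tends to zero under $q_{n-1}$ and to one under $q_n$. Therefore $\Delta_{n,n-1}\to\infty$.

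The standard members of $\mathcal Q$ behave very differently. To get constants that are uniform in their parameters, we treat the partition with one block separately, at the cost of an additive term.

**Proposition 7** *Let $n\ge4$. Suppose that $q_k(da)\propto\zeta(a)^k\mu(da)$ for a positive function $\zeta$ and a measure $\mu$, and that*

$$\chi^2(q_{k-1}\mid q_k)\le\frac{B}{k-2},\qquad3\le k\le n.\tag{7}$$

*Then, for every kernel, dataset and function $\xi$ of $\Pi$,*

$$I_1(\xi)\le(1+3B)I_0(\xi)+B,\qquad R_1\le(1+3B)R_0+B+1.$$

In the class $\mathcal Q$, condition (7) can be read from the function

$$J(\tau)=\int_{[0,\tau]}e^{s^\sigma}F(ds).$$

**Theorem 8** *Consider a prior in $\mathcal Q$ with the auxiliary variable (3).*

*(i) Suppose that $J_0\le J\le MJ_0$, where $J_0$ is nondecreasing and $x\mapsto J_0(e^x)$ is log-concave. Then (7) holds for all $n$ with $B=M^2$.*

*(ii) For every normalized GG process, every PD process with $\theta>0$, every kernel and every dataset of size $n\ge4$,*

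$$I_0(\xi)\le I_1(\xi)\le4I_0(\xi)+1,\qquad R_0\le R_1\le4R_0+2.$$

*(iii) For the PD process with $\theta\ge3\sigma$, one has $\sup_nL_n=2$.*

The experiment of Favaro et al. (2015) with fixed hyperparameters has $\sigma=1/3$ and $\theta=1$, so (iii) applies to its prior. For this prior the auxiliary variables never cost more than half of the effective sample size, and the fraction one half cannot be improved.

**Example 9** Part (i) applies to every finitely supported $F$, with $J_0$ a multiple of the indicator of a half-line. It also applies, with $J_0(\tau)=F([0,\tau])$, whenever $F$ has bounded support and $\log\mathcal T$ has a log-concave prior density. This includes the log-uniform law and the log-normal law truncated from above. For the untruncated log-normal law Theorem 5 holds, but we have not evaluated $\Delta_n$.

**Example 10** Consider the DP with a ${\rm Gamma}(a,b)$ prior on its total mass $\theta$, as in Escobar and West (1995), and take $A=\theta$. We show in the Appendix that (7) holds for all $n$, with $B$ depending only on $a$ and $b$.

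### 3.2 Normalized random measures

For a general NRM, the ideal sampler needs a new integral of (4) for every configuration of block sizes that it meets. The next result shows that the sampler of Favaro and Teh (2013) avoids these integrals at a bounded cost.

**Theorem 11** *Let $P$ be an NRM with the auxiliary variable (4). Assume that*

*(a) $x\mapsto\rho(e^x)$ is log-concave;*

*(b) $s^{1+\sigma}\rho(s)$ is nonincreasing for some $\sigma\in(0,1)$;*

*(c) $\int_0^\infty s^6\rho(s)\,ds<\infty$.*

*Then there is $\Lambda<\infty$, depending only on $\rho$, such that for every $n$, kernel, dataset and function $\xi$ of $\Pi$,*

$$I_0(\xi)\le I_1(\xi)\le\Lambda I_0(\xi),\qquad R_0\le R_1\le\Lambda R_0+1.$$

*For $n\ge n_0(\rho)$ one can take $\Lambda$ depending only on $\sigma$.*

The assumptions hold for all positive multiples of $s^{-1-\sigma}e^{-\tau s^\beta}$ with $\tau,\beta>0$, of the stable-Beta density $s^{-1-\sigma}(1-s)^\beta$ on $(0,1)$ with $\beta\ge0$, and of $s^{-1-\sigma}(1+s)^{-\beta}$ with $\beta\ge6$.

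## 4 Nonconjugate models and hyperparameters

### 4.1 Algorithm 8 with Reuse

For $c\subseteq[n]$ let $\alpha_c(dx)\propto\prod_{i\in c}g(Y_i\mid x)\alpha_0(dx)$, so that $\alpha_\emptyset=\alpha_0$. The Reuse sampler adds to $(\Pi,A)$ the cluster parameters $\tilde X_c\sim\alpha_c$ and $C\ge1$ parameters $X^e_1,\dots,X^e_C\sim\alpha_0$ for empty clusters. These are all conditionally independent. Observation $i$ is updated as follows.

1. Remove $i$ from its block. If $i$ was a singleton, its parameter overwrites a uniformly chosen $X_j^e$.
2. Assign $i$ to a block $c$ or to an empty cluster $j$. In the class $\mathcal Q$ the weights are $(|c|-\sigma)g(Y_i\mid\tilde X_c)$ and $\sigma\zeta\,g(Y_i\mid X^e_j)/C$. In general, $|c|-\sigma$ and $\sigma\zeta$ are replaced by the prior allocation weights given $A$.
3. If the empty cluster $j$ was chosen, the new block takes the parameter $X_j^e$, which is then replaced by a draw from $\alpha_0$.

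One further update draws $A$ given $\Pi$, and another draws all the $\tilde X_c$'s and $X^e_j$'s given $\Pi$. We attach the subscript $2$ to this sampler.

Assume that $g(Y_i\mid\cdot)>0$ almost everywhere under $\alpha_0$. For each nonempty $c$, form the covariance matrix under $\alpha_c$ of the functions $d\alpha_{c\setminus\{i\}}/d\alpha_c$, $i\in c$. Let $\kappa$ be the largest eigenvalue among these matrices, with $\kappa=\infty$ if a variance is infinite.

**Theorem 12** *For every prior, auxiliary variable $A$, $C\ge1$ and function $\xi$ of $(\Pi,A)$,*

$$I_1(\xi)\le I_2(\xi)\le(1+2\kappa)I_1(\xi),\qquad R_1\le R_2\le(1+2\kappa)R_1+1.$$

*The same bounds hold for Algorithm 8 without Reuse.*

**Example 13** Let $\alpha_0$ be supported on a compact convex set of diameter $D$ in $\mathbb R^d$, with a density whose supremum is at most $M$ times its infimum. Suppose that on this set every $\log g(Y_i\mid\cdot)$ is $\beta$-Lipschitz, with Hessian at most $-\lambda\,{\rm Id}$ for some $\lambda>0$.

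By the Brascamp–Lieb inequality and the bounded perturbation argument of Holley and Stroock (1987),

$${\rm Var}_{\alpha_c}(f)\le\frac{M}{\lambda|c|}\int|\nabla f|^2d\alpha_c.$$

The function $d\alpha_{c\setminus\{i\}}/d\alpha_c$ has mean one and is proportional to $1/g(Y_i\mid\cdot)$. Its gradient is therefore at most $\beta e^{\beta D}$ in norm. Bounding the largest eigenvalue by the trace gives

$$\kappa\le M\beta^2e^{2\beta D}/\lambda,$$

whatever the value of $n$.

This covers minimal exponential families with bounded observed sufficient statistics, when the natural parameter is restricted to a compact convex subset of the interior of its domain. One instance is the Gaussian kernel with bounded data and with mean and variance in compact intervals, the variance being bounded away from zero. No conjugacy is needed. For the priors of Theorem 8(ii) and $n\ge4$, we obtain

$$I_0(\xi)\le I_2(\xi)\le(1+2\kappa)\,(4I_0(\xi)+1).$$

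### 4.2 Updating $\sigma$

Consider the PD process with $\theta>0$ fixed and $\sigma$ uniform on $[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1<1$. The benchmark now has state $(\Pi,\sigma)$, with $Z_i=(\Pi_{-i},\sigma)$ for $i\in[n]$ and $Z_{n+1}=\Pi$. We extend it by $V$, with $Z_i'=(\Pi_{-i},\sigma,V)$ for $i\in[n]$. The ratio $U/V$ is independent of all the other variables and can be ignored.

It remains to decide what is held fixed when $\sigma$ is updated. We define $L_n$ as before, with $\xi$ a function of $(\Pi,\sigma)$.

**Proposition 14** *If $\sigma$ is updated given $(\Pi,V)$, then $\liminf_nL_n/\log^2n>0$. If it is updated given $(\Pi,V^\sigma)$, then $\sup_nL_n<\infty$.*

The first statement is consistent with the loss that Favaro et al. (2015) observed when they updated the hyperparameters. The second gives a remedy, namely to store $\zeta$ in place of $V$.

## Appendix

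We use three classical facts.

* **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973).
* **(F2)** If $\phi$ is log-concave and integrable on $(0,\infty)$, then $k\mapsto\Gamma(k)^{-1}\int_0^\infty z^{k-1}\phi(z)dz$ is log-concave for $k\ge1$ (Karlin et al. 1961).
* **(F3)** Under a density $e^{-W}\phi$ on $\mathbb R^d$, with $\phi$ log-concave and $\nabla^2W$ positive definite, one has ${\rm Var}(f)\le\mathbb E[\nabla f^{\top}(\nabla^2W)^{-1}\nabla f]$ (Brascamp and Lieb 1976).

### A.1 Proof of Theorem 4

If $f$ is a function of $S$, then $\mathcal E'(f)\le\mathcal E(f)$, because $Z_i$ is a function of $Z_i'$. By (5), this gives the lower bounds.

Now let $f=f(S,A)\in L^2$ and $\bar f=\mathbb E[f\mid S]$. Recall that

$$\mathcal E'(f)=\sum_i\mathbb E(f-\mathbb E[f\mid Z_i'])^2+\mathbb E(f-\bar f)^2.$$

Let $h=(h_i)$ be square integrable functions of $S$ with $\mathbb E[h_i\mid Z_i]=0$. By Definition 3, $\mathbb E[h_iw_i\varphi(Z_i')]=0$ for bounded $\varphi$. This extends to $\varphi\in L^2$, since $h_iw_i\in L^2$. Moreover $\mathbb E[\bar fh_i(w_i-1)]=0$. Hence

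$$\mathbb E\Big[f\sum_ih_i\Big]=\sum_i\mathbb E\big[h_iw_i(f-\mathbb E[f\mid Z_i'])\big]-\mathbb E\Big[(f-\bar f)\sum_ih_i(w_i-1)\Big].$$

Given $S$, the second moment of $h_iw_i$ is $h_i^2(1+\Gamma_{ii})$, and that of $\sum_ih_i(w_i-1)$ is $h^\top\Gamma h$. The Cauchy–Schwarz inequality gives

$$\Big(\mathbb E\Big[f\sum_ih_i\Big]\Big)^2\le\mathbb E[h^\top\Sigma h]\;\mathcal E'(f).\tag{8}$$

Take $h_i=\bar f-\mathbb E[\bar f\mid Z_i]$. Then $\mathbb E[f\sum_ih_i]=\mathbb E|h|^2=\mathcal E(\bar f)$, so that $\mathcal E(\bar f)\le\Lambda\mathcal E'(f)$. Since ${\rm Cov}(\xi,f)={\rm Cov}(\xi,\bar f)$, we obtain $I'(\xi)\le\Lambda I(\xi)$.

Finally, (5) gives ${\rm Var}(\bar f)\le I'(\bar f)\mathcal E'(f)$, and ${\rm Var}(f)\le{\rm Var}(\bar f)+\mathcal E'(f)$. Therefore

$$R'\le\sup_{\xi=\xi(S)}I'(\xi)+1,\tag{9}$$

which completes the proof. ∎

### A.2 Tools for the lower bounds

For any extension and any $f$ with $\mathcal E(\bar f)>0$, put $\xi=\sum_i(\bar f-\mathbb E[\bar f\mid Z_i])$. Then ${\rm Cov}(\xi,\cdot)=\mathcal E(\bar f,\cdot)$ on functions of $S$, so $I(\xi){\rm Var}(\xi)=\mathcal E(\bar f)$. Testing (5) with $f$ gives $I'(\xi){\rm Var}(\xi)\ge\mathcal E(\bar f)^2/\mathcal E'(f)$. Thus

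$$\sup_\xi\frac{I'(\xi)}{I(\xi)}\ge\frac{\mathcal E(\bar f)}{\mathcal E'(f)}.\tag{10}$$

**Lemma 15** *Let $\ell\ge0$ be a function on the nonempty subsets of $[n]$, with $\prod_{c\in\pi}\ell(c)>0$ for some $\pi$. Then the law proportional to $p(\pi)\prod_{c\in\pi}\ell(c)$ is a limit of posteriors of the form (2).*

*Proof* Take distinct real $Y_1,\dots,Y_n$, and let $\alpha_0$ be uniform on $[0,1]$. For small $\delta>0$, choose disjoint intervals $B_c$ of length $\delta^{|c|}(\ell(c)+\delta)$. For $x\in B_c$, let $g(\cdot\mid x)$ be a density equal to $1$ at $Y_i$ for $i\in c$, and to $0$ at the other observations. For the remaining $x$, let it vanish at all the observations. Then

$$m(c)=\sum_{c'\supseteq c}\alpha_0(B_{c'})=\delta^{|c|}(\ell(c)+O(\delta)).$$

The factor $\delta^n$ cancels in (2), and we let $\delta\to0$. ∎

For a fixed function $f$ of $\Pi$, the form $\mathcal E_0(f)$ is continuous in the law of $\Pi$. So is $\mathbb E\,{\rm Var}(f\mid\Pi)$, for a fixed $f$ with finite conditional variances. We may therefore evaluate these quantities under the limit laws of Lemma 15.

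The following limit law will be used twice. Fix $1\le k<n$ and $\varepsilon>0$. Consider the partitions with $k$ or $k+1$ blocks in which every block not containing $1$ is a singleton. Give weight $1$ to each of the $\binom{n-1}{k-1}$ partitions of the first kind, and weight $\varepsilon$ to each of the $\binom{n-1}{k}$ partitions of the second kind. This law has the form required in Lemma 15: take $\ell(\{i\})=1$ for $i\ge2$, suitable constants on the sets containing $1$ of sizes $n-k+1$ and $n-k$, and zero elsewhere.

Each partition $\pi$ of the second kind has $k$ singletons $i\ge2$. Each such pair $(\pi,i)$ contributes $\Pr[\Pi=\pi]/(1+\varepsilon)$ to $\mathcal E_0(K)$. Hence

$$\Pr[K=k+1]=\frac{\varepsilon(n-k)}{k+\varepsilon(n-k)},\qquad\mathcal E_0(K)\ge\frac{k\Pr[K=k+1]}{1+\varepsilon}.\tag{11}$$

### A.3 Proof of Theorem 5

*Upper bound.* Assume $\Delta_n<\infty$, and let $\nu_k$ be the probability density proportional to $q_kq_{k+1}/(kq_k+(n-k)q_{k+1})$. Direct substitution gives

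$$(n-k)\,\chi^2(\nu_k\mid q_k)+k\,\chi^2(\nu_k\mid q_{k+1})=\Delta_{n,k}.$$

Use the weights (6) with $\nu_{\Pi_{-i}}=\nu_{|\Pi_{-i}|}$, and suppose that $K=k$. At most $2(n-k)$ indices are not singletons, and each of them has $\Gamma_{ii}\le\Delta_n/(n-k)$. At most $2(k-1)$ indices are singletons, and each of them has $\Gamma_{ii}\le\Delta_n/(k-1)$. Thus $\max_i\Gamma_{ii}\le\Delta_n$ and ${\rm tr}\,\Gamma\le4\Delta_n$. Theorem 4 applies with $\Lambda=1+5\Delta_n$.

*Lower bound.* Theorem 4 gives $L_n\ge1$. Fix $k$ with $\Delta_{n,k}>0$, and take $\varepsilon=1$ in (11). Then

$$\Pr[K=k]=\frac kn,\qquad{\rm Var}(K)=\frac{k(n-k)}{n^2},\qquad\mathcal E_0(K)\ge\frac n2{\rm Var}(K).$$

Let

$$f=\Pr[K=k+1\mid A]=\frac{(n-k)q_{k+1}}{kq_k+(n-k)q_{k+1}}(A),\qquad\eta=\frac{{\rm Var}(f)}{{\rm Var}(K)},$$

with $0/0=0$. We have

$$(1-\eta){\rm Var}(K)=\mathbb E[f(1-f)]=\frac{k(n-k)}{n(\Delta_{n,k}+n)},$$

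so that $\eta/(1-\eta)=\Delta_{n,k}/n$.

Since $K$ takes two values and ${\rm Cov}(f,K)={\rm Var}(f)$, the function $\bar f$ is affine in $K$ with slope $\eta$. Reallocations do not change $f$. Therefore

$$\mathcal E_0(\bar f)\ge\frac n2\eta^2{\rm Var}(K),\qquad\mathcal E_1(f)=\mathbb E\,{\rm Var}(f\mid\Pi)=(\eta-\eta^2){\rm Var}(K).$$

By (10) and Lemma 15, $L_n\ge\Delta_{n,k}/2$. ∎

### A.4 Proof of Proposition 7

Put $M_k=\int\zeta^kd\mu$. Then

$$\chi^2(q_{k-1}\mid q_k)=\frac{M_kM_{k-2}}{M_{k-1}^2}-1,\qquad\chi^2(q_2\mid q_1)=\chi^2(q_2\mid q_3)\le B.\tag{12}$$

Use the weights (6) with $\nu_{\Pi_{-i}}=q_{\max\{2,|\Pi_{-i}|\}}$. There are three cases.

If $K=k\ge3$, then $w_i=dq_{k-1}/dq_k$ for each of the $s$ singletons, and $w_i=1$ otherwise. The largest eigenvalue of $\Sigma$ is at most

$$1+(s+1)\,\chi^2(q_{k-1}\mid q_k).\tag{13}$$

We have $s\le k-1$ unless $k=n\ge4$. In both cases $(s+1)/(k-2)\le3$, so (13) is at most $1+3B$.

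If $K=2$, all the weights equal one and $\Sigma={\rm Id}$.

If $K=1$, all the weights equal $dq_2/dq_1$, and

$$h^\top\Sigma h\le(1+B)|h|^2+B\Big(\sum_ih_i\Big)^2.$$

Let $\xi$ be centered. The ideal sampler is irreducible on a finite set, so there is $\hat\xi$ such that the functions $h_i=\hat\xi-\mathbb E[\hat\xi\mid\Pi_{-i}]$ sum to $\xi$. As in Sect. A.2, $\mathbb E|h|^2=\mathcal E_0(\hat\xi)=I_0(\xi){\rm Var}(\xi)$. The three cases give

$$\mathbb E[h^\top\Sigma h]\le\big((1+3B)I_0(\xi)+B\big){\rm Var}(\xi).$$

The conclusion follows from (8), (5) and (9). ∎

### A.5 Proof of Theorem 8

(i) By (3), the density of $\zeta$ under $q_k$ is proportional to $z^{k-1}e^{-z}H(z^{1/\sigma})$, where

$$H(v)=\int_{[0,v]}(1-\tau/v)^{n-1}dJ(\tau)=(n-1)\int_{-\infty}^0J(ve^x)\,e^x(1-e^x)^{n-2}dx.$$

Define $H_0$ from $J_0$ by the last expression, so that $H_0\le H\le MH_0$. By (F1), $y\mapsto\log H_0(e^y)$ is concave, and it is nondecreasing. Composing it with the concave map $z\mapsto\sigma^{-1}\log z$ shows that $\phi_0(z)=e^{-z}H_0(z^{1/\sigma})$ is log-concave.

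Let $\phi(z)=e^{-z}H(z^{1/\sigma})$. By (12),

$$\chi^2(q_{k-1}\mid q_k)=\frac{\iint(z-z')^2(zz')^{k-3}\phi(z)\phi(z')\,dz\,dz'}{2\big(\int z^{k-2}\phi(z)\,dz\big)^2}.$$

This is at most $M^2$ times the same expression for $\phi_0$. By (F2), the latter is at most

$$\frac{\Gamma(k)\Gamma(k-2)}{\Gamma(k-1)^2}-1=\frac1{k-2}.$$

(ii) For the normalized GG process, $J$ is a multiple of the indicator of a half-line. For the PD process, $J(\tau)\propto\tau^\theta$. In both cases (i) holds with $M=1$, and Proposition 7 applies.

(iii) Use the weights (6) with $\nu_{\Pi_{-i}}=q_{|\Pi_{-i}|}$. If $K=1$, they all equal one. If $K=k\ge2$, the Gamma law of $\zeta$ gives $\chi^2(q_{k-1}\mid q_k)=1/(\theta/\sigma+k-2)$. Then (13) is at most

$$1+\frac{k+1}{\theta/\sigma+k-2}\le2.$$

Hence $L_n\le2$.

For the converse, take $f=K+\zeta$, so that $\bar f=2K+\theta/\sigma$. For every posterior,

$$\mathcal E_0(\bar f)=4\mathcal E_0(K),\qquad\mathcal E_1(f)\le\mathcal E_0(K)+\theta/\sigma+\mathbb EK.$$

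Use the law in (11) with $k$ fixed and $\varepsilon=n^{-1/2}$. Then $\liminf_n\mathcal E_0(K)\ge k$ and $\mathbb EK\le k+1$. By (10),

$$\sup_nL_n\ge\frac{4k}{2k+1+\theta/\sigma}.$$

It remains to let $k\to\infty$. ∎

### A.6 Proofs of Example 10 and Theorem 11

**Lemma 16** *Let $t$ have density proportional to $e^{\varphi-\Psi}$ on $\mathbb R$. Assume that $\varphi$ is finite and concave, that $r=\Psi'$ is positive and continuous, and that $r(t)e^{-\beta t}$ is nondecreasing for some $\beta>0$. Put $\bar r=\mathbb Er(t)$.*

*(i) For $p<\bar r$ one has $\mathbb Ee^{-pt}<\infty$. The expectation $\mathbb E_p$ under the law tilted by $e^{-pt}$ satisfies $\mathbb E_pr\ge\bar r-\max\{p,0\}$.*

*(ii) If $\bar r>2$, then*

$$\frac{\mathbb Ee^{-2t}}{(\mathbb Ee^{-t})^2}\le\exp\Big\{\frac{\lceil1/\beta\rceil}{\bar r-2}\Big\}.$$

*Proof* The function $r$ increases from $0$ to $\infty$, so the density is log-concave. Integration by parts gives $\mathbb E\varphi'=\bar r$. Hence $\varphi'(-\infty)\ge\bar r$, which gives the integrability in (i). Integration by parts under $\mathbb E_p$ gives

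$$\mathbb E_pr=\mathbb E_p\varphi'-p,\qquad{\rm Cov}_p(r-\varphi',t)=1.$$

For $p\ge0$ we have $\mathbb E_p\varphi'\ge\mathbb E\varphi'$, because $\varphi'$ is nonincreasing. For $p\le0$ we have $\mathbb E_pr\ge\bar r$, because $r$ is increasing. This proves (i).

The second identity gives ${\rm Cov}_p(r,t)\le1$. Let $\Theta(p)=\log\mathbb Ee^{-pt}$. Tilting by $r$ yields a stochastically larger law than tilting by $e^{\beta t}$. So, for $p\le2$,

$$\Theta'(p)-\Theta'(p-\beta)=\mathbb E_{p-\beta}t-\mathbb E_pt\le\frac{{\rm Cov}_p(r,t)}{\mathbb E_pr}\le\frac1{\bar r-2}.$$

Since $\Theta$ is convex, $\Theta'(p)-\Theta'(p-1)\le\lceil1/\beta\rceil/(\bar r-2)$. Integrating over $p\in[1,2]$ proves (ii). ∎

*Proof of the claim in Example 10.* Under $q_k$, the variable $t=\log\theta$ has the density of Lemma 16 with

$$\varphi(t)=(a+k-1)t,\qquad r=b\theta+\sum_{j=1}^{n-1}p_j,\qquad p_j=\frac{\theta}{\theta+j}.$$

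Here $r'=b\theta+\sum_jp_j(1-p_j)$ and $\sum_jp_j^2\le\theta$. Thus $r'\ge\max\{b\theta,r-\theta\}\ge br/(1+b)$. For $k\ge3$ we have $\bar r-2=a+k-3\ge\min\{a,1\}(k-2)$. Lemma 16(ii) and the convexity of the exponential give (7) with

$$B=\exp\{\lceil1+1/b\rceil/\min\{a,1\}\}-1.\qquad∎$$

*Proof of Theorem 11.* Put $t=\log U$ and $\varrho(x)=e^x\rho(e^x)$. Let $a_0=1$ and, for $m\ge1$,

$$a_m(t)=\int_0^\infty(e^ts)^me^{-e^ts}\rho(s)\,ds=\int_{\mathbb R}e^{my-e^y}\varrho(y-t)\,dy.$$

Given $\Pi=\pi$, the density of $t$ is proportional to $e^{-\psi(e^t)}\prod_{c\in\pi}a_{|c|}(t)$. In the rest of the proof, expectations are conditional on $\Pi=\pi$.

*Step 1: monotonicity.* Let $r_m=a_{m+1}/a_m$ for $m\ge0$, and let $s_m=a_m'/a_m=m-r_m$ for $m\ge1$.

By (a) and (F1), $s_m$ is nonincreasing in $t$. By (b), $a_m(t)e^{-\sigma t}$ is nondecreasing for $m\ge1$, so $s_m\ge\sigma$. It follows that every $r_m$ is nondecreasing. In particular, $s_{m+1}-s_m=(\log r_m)'\ge0$.

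Moreover, $r_m(t)e^{-t}$ is nonincreasing. This is clear for $m=0$. For $m\ge1$, it is the mean of $s$ under the density proportional to $s^me^{-e^ts}\rho(s)$.

Since $\frac{d}{dt}\psi(e^t)=r_0(t)$, Lemma 16 applies with $r=r_0$, $\beta=\sigma$ and $\varphi'=\sum_cs_{|c|}$. In particular,

$$\bar r=\mathbb Er_0=\sum_{c\in\pi}\mathbb Es_{|c|}\ge\sigma K.\tag{14}$$

*Step 2: $\bar r\ge3$ for all $\pi$ when $n$ is large.* Choose $t_0$ with $r_0(t_0)\ge6$. We claim that $s_{m_0}(t_0)\ge6$ for some $m_0$. Otherwise $a_{m+1}(t_0)>(m-6)a_m(t_0)$ for all $m$, and hence $a_m(t_0)\ge(m-7)!\,a_7(t_0)$ for $m\ge7$. This contradicts

$$\sum_{m\ge6}\frac{a_m(t_0)}{(m-6)!}=e^{6t_0}\int_0^\infty s^6\rho(s)\,ds<\infty.$$

Let $n\ge n_0=3m_0/\sigma$. If $K\ge3/\sigma$, then $\bar r\ge3$ by (14). Otherwise some block has size at least $m_0$. Then $\varphi'\ge6$ on $(-\infty,t_0]$ and $r_0\ge6$ on $[t_0,\infty)$. Both functions are positive, so $2\bar r=\mathbb E[r_0+\varphi']\ge6$.

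*Step 3: the weights.* Let $n\ge n_0$. In (6), take for $\nu_{\Pi_{-i}}$ the law (4) of the auxiliary variable for the partition $\Pi_{-i}$ of $n-1$ points. For $i\in c$, the weight $w_i$ is proportional to $1/r_{|c|-1}(t)$.

Let $w=e^{-t}/\mathbb Ee^{-t}$. By Step 1, $w_i/w$ is nondecreasing and $w+w_i$ is nonincreasing. So $w-w_i$ has mean zero and changes sign at most once, from positive to negative. It follows that $\mathbb E[(w-w_i)(w+w_i)]\ge0$. With $N=\lceil1/\sigma\rceil$, Lemma 16(ii) and $\bar r\ge3$ give

$$\Gamma_{ii}\le{\rm Var}(w)\le e^{N/(\bar r-2)}-1\le3e^N/\bar r.\tag{15}$$

Call a block $c$ *large* if $|c|\ge12$ and $\mathbb Er_{|c|}\ge|c|/2$. Any other block has $|c|<12$ or $|c|<2\mathbb Es_{|c|}$. By (14), the other blocks contain at most $(12/\sigma+2)\bar r$ indices in total. By (15), the corresponding principal submatrix of $\Gamma$ has trace at most $3e^N(12/\sigma+2)$.

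*Step 4: large blocks.* Introduce variables $(y_c)_{c\in\pi}$ such that $(t,y)$ has density proportional to

$$e^{-\psi(e^t)}\prod_{c\in\pi}e^{|c|y_c-e^{y_c}}\varrho(y_c-t).$$

The marginal law of $t$ is unchanged. For a large block $c$ and $i\in c$,

$$\mathbb E[e^{y_c}\mid t]=r_{|c|}(t),\qquad w_i=\frac{\mathbb E[e^{-y_c}\mid t]}{\mathbb Ee^{-y_c}}.$$

The function $\psi(e^t)$ is convex. By (F1), the density of $y$ is $\exp\{-\sum_ce^{y_c}\}$ times a log-concave function. Likewise, the density of each $y_c$ is $\exp\{-e^{y_c}\}$ times a positive log-concave function.

For a large block put $\mu_p=\mathbb Ee^{(1-p)y_c}/\mathbb Ee^{-py_c}$, so that $\mu_0\ge|c|/2\ge6$. Lemma 16(i), applied with $r(y)=e^y$, gives $\mu_p\ge\mu_0-p$ for $p=1,2,3$. Also $\mu_1\le\mu_0$ by Jensen's inequality. Hence

$$\frac{\mathbb Ee^{-3y_c}}{(\mathbb Ee^{-y_c})^2}=\frac{\mu_1}{\mu_2\mu_3}\le\frac{\mu_0}{(\mu_0-2)(\mu_0-3)}\le\frac3{\mu_0}\le\frac6{|c|}.$$

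Let $(h_i)$ be real numbers supported on the large blocks, and put $h_c=\sum_{i\in c}h_i$. Conditioning on $t$ reduces variance, so (F3) gives

$${\rm Var}\Big(\sum_ih_iw_i\Big)\le{\rm Var}\Big(\sum_{c\ {\rm large}}\frac{h_c\,e^{-y_c}}{\mathbb Ee^{-y_c}}\Big)\le\sum_{c\ {\rm large}}\frac{6h_c^2}{|c|}\le6\sum_ih_i^2.$$

*Step 5: conclusion.* The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary principal submatrices. For $n\ge n_0$, Theorem 4 therefore applies with

$$\Lambda=13+6e^N(12/\sigma+2).$$

For $n<n_0$, let all the laws $\nu_{\Pi_{-i}}$ make $t$ uniform on $[0,1]$. There are finitely many partitions, and each $q_\pi$ has a positive continuous density. The weights are then bounded by a constant that depends only on $\rho$, and Theorem 4 applies again. ∎

### A.7 Proof of Theorem 12

We check that the Reuse sampler is an extension of the auxiliary sampler. Let $Z_i'$ consist of $\Pi_{-i}$, $A$, the parameters of the blocks of $\Pi_{-i}$, and the $C$ empty parameters as they stand after step 1.

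With respect to $\alpha_0$ for each parameter, the density of the state is proportional to the prior of $(\Pi,A)$ times $\prod_c\prod_{l\in c}g(Y_l\mid\tilde X_c)$. A given value of $Z_i'$ arises in one of two ways.

* The index $i$ belonged to a block $c$ of $\Pi_{-i}$. The weight of this event is the prior allocation weight times $g(Y_i\mid\tilde X_c)$.
* The index $i$ was a singleton whose parameter now occupies position $j$. The weight is the prior weight of a new block times $g(Y_i\mid X_j^e)/C$. The overwritten value has law $\alpha_0$.

So steps 2 and 3 draw the state from its law given $Z_i'$.

For $i\in c$ put

$$w_i=\frac{d\alpha_{c\setminus\{i\}}}{d\alpha_c}(\tilde X_c).$$

Condition on $(\Pi,A)$ and tilt by $w_i$. The parameters of the blocks $c'$ of $\Pi_{-i}$ are then independent with laws $\alpha_{c'}$. If $i$ is a singleton, its parameter has law $\alpha_0$. In every case, the empty parameters after step 1 are independent draws from $\alpha_0$, independent of the others. The tilted law of $Z_i'$ thus depends only on $(\Pi_{-i},A)$, as Definition 3 requires.

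For the update of $A$ we take the weight $1$. This is allowed because $A$ and the parameters are independent given $\Pi$.

The matrix $\Gamma$ is block diagonal with norm at most $\kappa$. Theorem 4 applies with $\Lambda=1+2\kappa$. Without Reuse, the empty parameters are dropped from the state and are generated as part of $Z_i'$, and the same weights work. ∎

### A.8 Proof of Proposition 14

*Updating given $(\Pi,\zeta)$.* For $i\in[n]$, use the weights from the proof of Theorem 8(iii). Their variances vanish if $K=1$. Otherwise they sum to at most $K/(\theta+K-2)\le\max\{1,2/\theta\}$.

For the update of $\sigma$, let $w_{n+1}$ be the ratio at $\zeta$ of the Gamma densities with shapes $\theta/\sigma_0+K$ and $a=\theta/\sigma+K$. The tilted law of $\zeta$ does not depend on $\sigma$, as required. Put $d=\theta/\sigma_0-\theta/\sigma$. Since $(\log\Gamma)''<2$ on $[1,\infty)$,

$$\mathbb E[w_{n+1}^2\mid\Pi,\sigma]=\frac{\Gamma(a+2d)\Gamma(a)}{\Gamma(a+d)^2}\le e^{2\theta^2/\sigma_0^2}.$$

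The covariance matrix of the weights has bounded trace, and Theorem 4 applies.

*Updating given $(\Pi,V)$.* Fix $\sigma_*\in(\sigma_0,\sigma_1)$, and choose an integer $d$ such that

$$H=\sum_{j=1}^{d-1}\frac1{j-\sigma_*}>\frac1{\sigma_*}.$$

For large $n$, let $\pi$ have $m=\lfloor n/(\sigma_*H+d-1)\rfloor$ blocks of size $d$, the other blocks being singletons. Its number of blocks is $k=m\sigma_*H+O(1)$.

Given $\Pi=\pi$, the density of $\sigma$ is proportional to

$$\prod_{j=1}^{k-1}(\theta+j\sigma)\prod_{j=1}^{d-1}(j-\sigma)^m.$$

Its logarithm has derivative $O(\log n)$ at $\sigma_*$. On $[\sigma_0,\sigma_1]$, its second derivative lies between two negative multiples of $n$. The mode therefore tends to $\sigma_*$, and the density is $O(\sqrt n)$ everywhere. Consequently ${\rm Var}(\sigma\mid\pi)\ge c_0/n$ for some $c_0>0$.

By Lemma 15, we may let the posterior of $\Pi$ concentrate on $\pi$. Take $f=\log V$, which is changed only by the update of $V$. In the limit,

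$$\mathcal E'(f)=\mathbb E\big[\sigma^{-2}(\log\Gamma)''(\theta/\sigma+k)\mid\pi\big]\le\frac1{\sigma_0^2(k-1)}.$$

The function $\bar f=\sigma^{-1}(\log\Gamma)'(\theta/\sigma+k)$ has derivative at most $-\log(k-1)$ with respect to $\sigma$. Hence

$$\mathcal E(\bar f)\ge{\rm Var}(\bar f\mid\pi)\ge c_0\,n^{-1}\log^2(k-1).$$

Since $k$ is of order $n$, the claim follows from (10). ∎

## References

Ascolani, F., Zanella, G.: A fast non-reversible sampler for Bayesian finite mixture models (preprint) (2025)

Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)

Diaconis, P., Saloff-Coste, L.: Comparison theorems for reversible Markov chains. Ann. Appl. Probab. **3**, 696–730 (1993)

Escobar, M.D., West, M.: Bayesian density estimation and inference using mixtures. J. Am. Stat. Assoc. **90**, 577–588 (1995)

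Favaro, S., Lomeli, M., Teh, Y.W.: On a class of σ-stable Poisson–Kingman models and an effective marginalized sampler. Stat. Comput. **25**, 67–78 (2015)

Favaro, S., Teh, Y.W.: MCMC for normalized random measure mixture models. Stat. Sci. **28**, 335–359 (2013)

Franzolini, B., Gaffi, F.: Complexity bounds for Dirichlet process slice samplers (preprint) (2026). arXiv:2602.00878

Holley, R., Stroock, D.: Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. **46**, 1159–1194 (1987)

James, L.F.: Coag–Frag duality for a class of stable Poisson–Kingman mixtures (preprint) (2010). arXiv:1008.2420

James, L.F., Lijoi, A., Prünster, I.: Posterior analysis for normalized random measures with independent increments. Scand. J. Stat. **36**, 76–97 (2009)

Karlin, S., Proschan, F., Barlow, R.E.: Moment inequalities of Pólya frequency functions. Pac. J. Math. **11**, 1023–1033 (1961)

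Liu, J.S.: The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. J. Am. Stat. Assoc. **89**, 958–966 (1994)

Liu, J.S., Wong, W.H., Kong, A.: Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika **81**, 27–40 (1994)

Lo, A.Y.: On a class of Bayesian nonparametric estimates: I. Density estimates. Ann. Stat. **12**, 351–357 (1984)

Lomeli, M., Favaro, S., Teh, Y.W.: A marginal sampler for σ-stable Poisson–Kingman mixture models. J. Comput. Graph. Stat. **26**, 44–53 (2017)

MacEachern, S.N.: Estimating normal means with a conjugate style Dirichlet process prior. Commun. Stat. Simul. Comput. **23**, 727–741 (1994)

Mak, X., Hobert, J.P.: Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants (preprint) (2026). arXiv:2601.06745

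Neal, R.M.: Markov chain sampling methods for Dirichlet process mixture models. J. Comput. Graph. Stat. **9**, 249–265 (2000)

Peruggia, M.: On the variability of case-deletion importance sampling weights in the Bayesian linear model. J. Am. Stat. Assoc. **92**, 199–207 (1997)

Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)

Qin, Q., Ju, N., Wang, G.: Spectral gap bounds for reversible hybrid Gibbs chains. Ann. Stat. **53** (2025)
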